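# Delay-Optimal Online Change Detection in Generic Linear Systems Is as Hard as Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

Online change detection (OCD) in a linear system must separate an attack from an unknown, time-varying state while new data keep arriving. Existing analyses bound the delay and running time of particular detectors, but not the smallest delay possible for a given amount of computation. We determine this trade-off, up to a factor $M^{o(1)}$, for $M$ sensors and $B$ real arithmetic operations per sample. We assume a generic system matrix, state and residual dimensions $M^{1-o(1)}$, unrestricted states, Gaussian noise, and weak time-varying attacks of prescribed minimum energy. The false alarm period is superpolynomial but at most $\exp(M^{o(1)})$.

The minimax Lorden delay is then given by an explicit formula in the exponent of rectangular matrix multiplication. For example, when the attack energy equals the noise variance of one sensor, the delay is $M^{o(1)}\max\{M,M^{\omega}/B\}$. In that case, near-optimal delay at near-linear cost is possible if and only if $\omega=2$. The lower bound uses no hardness assumption, and it allows randomization, branching, nonlinear operations and unlimited preprocessing. The matching detector tolerates bounded model error.

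## 1 Introduction

An online change detector watches a data stream and should stop soon after its law changes, while rarely stopping earlier. In power grids and wireless networks, the observation is often a linear image $H\theta_t$ of a state that varies in an unknown way. Only the part of the data orthogonal to the columns of $H$ can then reveal an attack.

Extracting that part takes time. The relaxed CUSUM of Zhang and Wang (2018) has cost linear in the number $M$ of sensors once the residual is available, but a dense projection takes order $M^2$ operations per sample. Zhu, Huang and Yang (2025) stress that running time is itself a source of delay, and ask for a detector that is robust, scalable and delay-optimal. Their RoS-Guard uses an unrolled network on a GPU, and they observe that it benefits from batching. Its delay guarantee is linear in the false alarm period, and its speedup is measured experimentally.

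This leaves a basic question. *With $B$ operations per sample, how quickly can any algorithm detect the change?* Without noise, one random parity check per sample suffices, at cost $O(M)$, as in the test of Freivalds (1979). With noise, a detector must combine many checks. It outputs only one bit, however, and it may err, so it is not clear that it must compute those checks.

We show that for a generic $H$ and unrestricted states it must pay essentially their full cost. The contributions are as follows.

- **An unconditional lower bound.** In a real-arithmetic model, a fast detector with small delay yields a fast algorithm for rectangular matrix multiplication (Theorem 2). The main tool bounds the statistical power of a computation tree by the ranks of its first and second derivatives.
- **The exact trade-off exponent.** A robust batched detector (Theorem 1) matches this bound in the regime stated in the abstract. This determines the minimax delay for every polynomial budget (Theorem 3).
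- **A finite-precision bound.** For a random $H$ with $M/2$ columns, one part of the lower bound persists for Boolean circuits and bounded states (Theorem 4).

## 2 Related Work

The delay criterion is due to Lorden (1971), the CUSUM recursion to Page (1954), and our use of time windows in lower bounds follows Lai (1998). Cao et al. (2015) analyze change detection from linear sketches. Our detector is a sketching method, with a randomized transform in the style of Ailon and Chazelle (2009). The main new content of this paper is the converse.

Computational lower bounds in statistics usually assume a hard problem (Berthet and Rigollet 2013), restrict access to the data (Simchowitz, El Alaoui and Recht 2017), or restrict memory (Dudeja and Hsu 2022). We restrict the number of arithmetic operations.

The closest algebraic results show that exact tasks are as hard as matrix multiplication. These tasks include computing determinants (Baur and Strassen 1983), kernels (Bürgisser, Karpinski and Lickteig 1991), and polynomials that vanish on low-rank matrices (Andrews 2022). We borrow the idea of differentiating a computation from this literature. We also use Borel-fixed subspaces, as Landsberg and Michałek (2018) do, and an identity of Gordan and Noether (1876) for degenerate Hessians. To our knowledge, earlier reductions do not cover a noisy one-bit test with free preprocessing of the matrix.

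## 3 Problem Statement

We observe
$$x_t=H\theta_t+e_t+a_t\mathbf 1\{t\ge\tau\}+\nu_t\in\mathbb R^M, \tag{1}$$
where the $\nu_t$ are i.i.d. $\mathcal N(0,\sigma^2I)$. The nominal matrix $H\in\mathbb R^{M\times N}$ is known and has rank $N$. Put $d=M-N$, and let $U\in\mathbb R^{d\times M}$ have orthonormal rows with $UH=0$.

The states $\theta_t$, model errors $e_t$ and attacks $a_t$ are unknown deterministic sequences, subject only to
$$\theta_t\in\mathbb R^N,\qquad \|Ue_t\|\le\rho/4,\qquad \|Ua_t\|\ge\rho .$$
Matrix uncertainty enters through $e_t=(H_{\rm true}-H)\theta_t$. We constrain the energy of the attack, whereas Zhu, Huang and Yang constrain its entries. The signal-to-noise ratio per residual coordinate is
$$\varepsilon=\frac{\rho^2}{d\sigma^2}.$$
We assume $0<\varepsilon\le1/4$, and set $\sigma=1$ in the algorithm and the proofs.

Let $\mathcal F_t$ be generated by the observations and the detector's private coins up to time $t$. The delay of a stopping time $\Gamma$ is
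$$J(\Gamma)=\sup\ \operatorname{ess\,sup}\ \mathbb E_\tau[(\Gamma-\tau+1)^+\mid\mathcal F_{\tau-1}],$$
with the supremum over $\tau$ and all admissible sequences. Its false alarm period (FAP) is the infimum of $\mathbb E_\infty\Gamma$ over those sequences.

**Computation.** A detector with *budget* $B$ executes at most $B$ of the following instructions per time step, on real registers:

1. Load a real constant, or an entry of any observation received so far.
2. Add, subtract or multiply two registers.
3. Apply a rational power to a positive register, or apply a function $\psi$ analytic near $[-1,1]$ to a register in $[-1,1]$.
4. Test the sign of a register.

The next instruction, its constants and the decision to stop may depend arbitrarily on the problem parameters, the coins so far and earlier sign tests. The program must be measurable and defined on every input.

Thus memory, randomness and all preprocessing of $H$ are free. The model includes division, norms, ReLU networks and analytic activations on bounded ranges. It excludes the floor function and the exponential on unbounded ranges. The budget counts total work, however it is divided among processors.

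Let $J^*(B)$ be the infimum of $J(\Gamma)$ over detectors with budget $B$ and FAP at least $\gamma$. Call $H$ *generic* if its entries are algebraically independent over $\mathbb Q$. Almost every matrix is generic, so every uncertainty set with nonempty interior contains one.

**Matrix multiplication.** Let $\mathrm{MM}(k,l,m)$ be the least number of instructions of types 1 and 2 that multiply a $k\times l$ matrix by an $l\times m$ matrix. Let $\underline{\mathrm R}(k,l,m)$ be the border rank of this bilinear map, that is, the least $r$ for which it is a limit of complex tensors of rank at most $r$.

We use the following standard facts (Lotti and Romani 1983; Bürgisser, Clausen and Shokrollahi 1997, Ch. 15). There is a symmetric, convex, continuous, nondecreasing function $\omega(\alpha_1,\alpha_2,\alpha_3)\ge\alpha_1+\alpha_2$ on $[0,\infty)^3$ with this property: at dimensions $M^{\alpha_i+o(1)}$, both $\mathrm{MM}$ and $\underline{\mathrm R}$ equal
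$$M^{\omega(\alpha_1,\alpha_2,\alpha_3)+o(1)}. \tag{2}$$
Write $\omega=\omega(1,1,1)$. Recent preprints show that $\omega\le9/4$ (OpenAI 2026), and that for $\alpha_1,\alpha_2>0$,
$$\omega(\alpha_1,\alpha_2,\alpha_3)=\alpha_1+\alpha_2\quad\text{if }\ \alpha_3(\alpha_1+\alpha_2)\le\alpha_1\alpha_2 \tag{3}$$
(Uznański 2026; Amanov, van den Berg and Zuiddam 2026). We use these two results only for the numerical values in Corollary 1.

## 4 Block-Parity CUSUM

The detector applies the same $k$ random parity checks to $m$ consecutive samples. All $km$ residuals then come from one matrix product.

Let $F$ be the $d\times d$ Hartley matrix, which is orthogonal with entries of magnitude at most $\sqrt{2/d}$. For each $\varsigma$ in a polynomial-size, 4-wise independent family of uniform sign vectors, precompute $U_\varsigma=F\operatorname{diag}(\varsigma)U$.

> **Algorithm 1.** Input: integers $k,m,h$. Set $S=0$, and repeat the following cycle until $S=h$.
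>
> 1. Collect $m$ fresh observations as the columns of $X$.
> 2. Draw $\varsigma$ uniformly, and form $W$ from $k$ distinct uniformly chosen rows of $U_\varsigma$.
> 3. Compute $WX$ by fast multiplication, using $B$ instructions per time step. Ignore samples that arrive meanwhile.
> 4. If $\|WX\|_F^2>km(1+3\varepsilon/16)$, set $S\leftarrow S+1$. Otherwise set $S\leftarrow\max\{S-1,0\}$.
>
> Declare a change.

## 5 Theoretical Analysis

We first give upper and lower bounds for finite systems, and then show that their exponents agree. Complete proofs are in Appendix A.

### 5.1 False Alarm Period and Upper Bound on the Delay

**Theorem 1.** *There is an absolute constant $c_0$ such that the following holds for every $H$ of rank $N$. Suppose $c_0\le k\le d$, $km\ge c_0\varepsilon^{-2}$ and $h=\lceil\log_9(\gamma+1)\rceil$. Then Algorithm 1 has FAP at least $\gamma$, and*
$$J(\Gamma)\le c_0h\left(m+\frac{\mathrm{MM}(k,M,m)}{B}\right).$$

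*Proof Sketch.* The checks retain about a fraction $k/d$ of the energy of both the attack and the model error. Each cycle therefore errs with probability at most $1/10$, and $S$ is a biased reflected walk.

### 5.2 Lower Bound on the Delay of Every Detector

**Theorem 2.** *Let $H$ be generic, and let $\Gamma$ have budget $B$ and FAP at least $\gamma$. Put $n=\lceil4J(\Gamma)\rceil$, and suppose $n<\gamma/5$ and $n\le e^{d/11}/4$. Then there are positive integers $k\le d$ and $m\le n$ with*
$$\underline{\mathrm R}(k,N,m)\le6Bn\qquad\text{and}\qquad km\ge\frac{\ln(\gamma/(5n))}{6\varepsilon^2(1+\ln d)}.$$
*This holds even if the detector is promised that $e_t=0$.*

*Proof Sketch.* Send the states to infinity. The detector's decisions then depend only on the leading coefficients of certain registers, which are functions of the residuals (Lemma 1). If their derivatives have large rank, the computation contains a large matrix product (Lemma 2). If the rank is at most $R$, the decision obeys the same chi-square bound as a test that sees only $R$ residuals (Lemmas 3 and 4).

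### 5.3 The Computation–Delay Trade-off

**Theorem 3 (main result).** *Fix $\kappa>0$ and $b\ge0$. Let $M\to\infty$ with $H$ generic and*
$$N,d=M^{1-o(1)},\qquad \varepsilon^{-2}=M^{\kappa+o(1)},\qquad B=M^{b+o(1)}.$$
*Suppose $\ln\gamma/\ln M\to\infty$ and $\ln\gamma=M^{o(1)}$. Then $J^*(B)=M^{\delta+o(1)}$, where*
$$\boxed{\ \delta=\min_{(\kappa-1)^+\le\beta\le\kappa}\ \max\{\beta,\ \omega(\kappa-\beta,1,\beta)-b\}.\ }$$
*Algorithm 1 attains this exponent. Over all stopping times, with no restriction on computation, the optimal exponent is $(\kappa-1)^+$.*

*Proof Sketch.* A detector needs about $M^\kappa$ residuals. It waits for $M^\beta$ samples and applies $M^{\kappa-\beta}$ checks to each. The two terms in the maximum are the waiting time and the computing time.

**Corollary 1.** *Under the assumptions of Theorem 3:*

*(a) If $\rho=\sigma$, then $J^*(B)=M^{o(1)}\max\{M,M^\omega/B\}$. A budget $M^{1+o(1)}$ attains the unrestricted exponent if and only if $\omega=2$. A budget $M^{5/4}$ attains it.*

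*(b) For $\kappa\ge1$, the unrestricted exponent is attained if and only if*
$$b\ge\omega(1,1,\kappa-1)-(\kappa-1).$$
*For $1\le\kappa\le3/2$, this threshold is exactly $3-\kappa$.*

*(c) Always $\delta\ge(1+\kappa-b)/2$. For $\kappa=1$ and $\sqrt5-1\le b\le2$, equality holds, so $J^*(B)=M^{1+o(1)}/\sqrt B$.*

By (c), for $1\le\kappa<2$ a near-linear budget loses a polynomial factor in delay, whatever the value of $\omega$.

### 5.4 Bounded States and Finite Precision

Theorem 2 uses large states and exact arithmetic. The inequality in Corollary 1(c) has a counterpart that needs neither.

Quantize each reading to at most $M$ bits by a fixed rule. A *Boolean detector* evaluates at most $B$ two-input gates per time step, and one of them signals the alarm. The gates act on constants, observed bits and earlier gate values. The wiring may depend on the problem parameters, the time and the coins, but not on the data.

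**Theorem 4.** *Let $N=d=M/2$, let $H$ be a uniformly random orthonormal frame, and let $\varepsilon,B,\gamma$ be as in Theorem 3. Fix $\eta>0$. With probability $1-o(1)$, every Boolean detector with FAP at least $\gamma$ has*
$$J(\Gamma)\ge M^{(1+\kappa-b)/2-\eta}.$$
*This holds even under the promise that $e_t=0$ and $\|\theta_t\|,\|a_t\|\le2\rho$.*

*Proof Sketch.* A fixed circuit works for an exponentially small fraction of matrices, and there are too few small circuits.

## 6 Conclusion

For generic linear systems in the regime of Theorem 3, the best delay under an arithmetic budget is determined by rectangular matrix multiplication. Batched random parity checks attain it up to $M^{o(1)}$, and model error up to $\rho/4$ does not change the exponent. No network or optimization routine within the computational model can improve that exponent. The lower bounds do not cover structured matrices, such as sparse ones, or attack classes defined by entrywise constraints.

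## Appendix A: Theoretical Analysis

### A.1 Proof of Theorem 1

For $v\in\mathbb R^d$, put $w=F\operatorname{diag}(\varsigma)v$. Then $\|w\|=\|v\|$, and 4-wise independence gives $\mathbb Ew_i^4\le12\|v\|^4/d^2$. The sum of $w_i^2$ over a random $k$-subset has conditional mean $k\|v\|^2/d$ for every $\varsigma$. Its variance is therefore at most
$$\frac kd\sum_i\mathbb Ew_i^4\le\frac{12}{k}\left(\frac{k\|v\|^2}{d}\right)^2.$$
Apply this to each column of $U\,\mathbb EX$, and put $\xi=\|W\,\mathbb EX\|_F^2$. Minkowski's and Chebyshev's inequalities give $|\xi-\mathbb E\xi|\le\mathbb E\xi/2$ with probability at least $1-48/k$. On this event,
$$\xi\le\tfrac3{32}km\varepsilon\ \text{ before the change},\qquad \xi\ge\tfrac9{32}km\varepsilon\ \text{ after it}.$$

Given $W$, the statistic $\|WX\|_F^2$ is noncentral chi-square, with mean $km+\xi$ and variance $2km+4\xi$. In both cases its mean is on the correct side of the threshold, at distance at least $\max\{3km\varepsilon/32,\xi/3\}$. A cycle that does not straddle the change thus errs with probability at most $48/k+O(1/(km\varepsilon^2))$, conditionally on the past. This is at most $1/10$ for large $c_0$.

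Let $S_j$ be the counter after $j$ cycles. With no change, $9^{S_j}-j$ is a supermartingale. By optional stopping, the expected number of cycles is at least $9^h-1\ge\gamma$.

After the change, each complete cycle raises $S$ by at least $0.8$ in conditional mean. At most $1.25h+1$ cycles are needed in expectation, including the current one. Each takes $O(m+\mathrm{MM}(k,M,m)/B)$ time steps. ∎

### A.2 Proof of Theorem 2

Fix the coins and all observations before a window of $n$ time steps. Within the window, the detector is a finite computation tree of depth at most $T=Bn$, with input $X\in\mathbb R^{M\times n}$. Older registers act as constants. Each leaf records whether an alarm has occurred. We prove four lemmas about such a tree and then deduce the theorem.

Call an instruction of type 3 or 4 a *probe*, and let $u_i$ be the argument of the $i$th probe on the path taken. Let $q$ be the product of the denominators of all rational exponents in the tree. For small $z>0$, use the input
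$$X(z,\Theta,Y)=z^{-q}H\Theta+U^TY,\qquad \Theta\in\mathbb R^{N\times n},\ Y\in\mathbb R^{d\times n}.$$
With $H^+$ the pseudoinverse of $H$, every $\Xi\in\mathbb R^{M\times n}$ satisfies
$$X(z,\Theta,Y)+\Xi=X(z,\ \Theta+z^qH^+\Xi,\ Y+U\Xi). \tag{4}$$

Call $(\Theta,Y)$ *regular* if the following hold on a neighborhood of it, uniformly for small $z>0$:

- The tree follows a single path.
- Every register is an integer power of $z$ times a function analytic in $(z,\Theta,Y)$ near $z=0$.
- Each $u_i$ either vanishes identically or equals $z^{p_i}\tilde f_i$, with $\tilde f_i$ analytic and nonvanishing near $z=0$.

Put $f_i=\tilde f_i|_{z=0}$. Set $(p_i,f_i)=(\infty,0)$ if $u_i\equiv0$ or the path has fewer than $i$ probes. On the regular set, $p_i$ is locally constant and $f_i$ is analytic. The signs of the $f_i$ determine the path.

**Lemma 1.** *(a) The regular set is open and has full measure.*

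*(b) Fix $\Theta$, and let $G=\{Y:(\Theta,Y)\text{ is regular}\}$. Let $L$ be an affine subspace meeting $G$. Suppose $(p_j,f_j)$ is constant on $L\cap G$ for every $j<i$. Then on $L\cap G$, the order $p_i$ is constant and $f_i$ agrees with a polynomial.*

*Proof.* (a) Openness follows from the definition. For full measure, induct on the instructions, keeping countably many connected neighborhoods that cover a set of full measure. Loads and ring operations preserve the required form.

At a probe, expand its argument in powers of $z$. If some coefficient is not identically zero, delete the zero set of the first such coefficient. This is a null set. Near each remaining point, the argument has the form $z^p\tilde f$ and has constant sign for small $z$.

A rational power of this argument has the required form. Indeed, all registers are series in $z^{q/q'}$, where $q'$ is the product of the denominators met so far. If $\psi$ is applied, boundedness of its argument forces $p\ge0$, so the result is analytic.

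(b) All points of $L\cap G$ follow the same path up to the $i$th probe. We claim that each register on this part of the path is a Laurent series in $z$ whose coefficients are polynomials on $L$. This holds for loads and is preserved by ring operations.

The argument of an earlier probe is zero or has the form $fz^p(1+v)$. Here $f$ and $p$ are constants, and $v$ is a series of positive order with polynomial coefficients. For a power, use the binomial series. For $\psi$, use its Taylor series at the value of the argument at $z=0$, which is constant on $L\cap G$. Each output coefficient is then a polynomial in finitely many coefficients of $v$. This proves the claim.

If the path ends or all coefficients of $u_i$ vanish on $L$, then $(p_i,f_i)=(\infty,0)$. Otherwise the first nonzero coefficient polynomial is nonzero on a dense subset of $L\cap G$. Since $p_i$ is locally constant, it equals the index of this polynomial throughout $L\cap G$, and $f_i$ equals the polynomial. ∎

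Keep $\Theta$ fixed. For $Y\in G$ and a linear subspace $V\subseteq\mathbb R^{d\times n}$, define
$$\operatorname{rk}(Y,V)=\max_{c\in\mathbb R^T}\operatorname{rank}\Big(\sum_ic_i\nabla^2f_i(Y)\big|_{V\times V}\Big)+\dim\operatorname{span}_i\{\nabla f_i(Y)|_V\}.$$
Also define
$$K=\max\{km:\ k\le d,\ m\le n,\ \underline{\mathrm R}(k,N,m)\le6T\},$$
with $K=0$ if there is no such pair.

**Lemma 2.** *If $H$ is generic, then $\operatorname{rk}(Y,\mathbb R^{d\times n})\le2(1+\ln d)K$ for every $Y\in G$.*

*Proof.* Differentiate the normalized arguments $z^{-p_i}u_i$, for $p_i<\infty$, with respect to the input $X$ at $X(z,\Theta,Y)$. Let $A(z)$ be either their Jacobian or a real linear combination of their Hessians, viewed as a linear map on $\mathbb R^{M\times n}$.

By (4), $A(z)$ is a power series in $z$. Its constant term is the corresponding derivative of the functions $\Xi\mapsto f_i(Y+U\Xi)$. Thus $A(0)(\Xi)=A'(U\Xi)$ for a linear map $A'$, and it suffices to prove $\operatorname{rank}A'\le(1+\ln d)K$.

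*Step 1: the chain rule.* Work over the field $\mathbb K=\mathbb R((z))$ of Laurent series. Let the rows of $Z$ be the gradients of the values computed along the path. Then $Z=Z_0+CZ$, where $Z_0$ is a $0/1$ matrix recording the loads. The matrix $C$ is strictly lower triangular and has at most $2T$ nonzero entries.

In the Jacobian case, $A=DZ$. In the Hessian case, $A=Z^TDZ$, where each multiplication contributes at most two entries to $D$ and each unary operation at most one. In both cases $D$ has at most $2T$ nonzero entries.

For any derivation $\partial$ of $\mathbb K$,
$$\partial Z=(I-C)^{-1}(\partial C)Z.$$
Moreover, $\partial C$ and $\partial D$ vanish wherever $C$ and $D$ do. By the product rule, $\partial A$ lies in the $\mathbb K$-span of at most $6T$ rank-one matrices that do not depend on $\partial$.

*Step 2: differentiating the preprocessing.* Extend the entries of $H$ to a transcendence basis of $\mathbb R$ over $\mathbb Q$. In characteristic zero, derivations extend to algebraic extensions. Hence there are derivations $\partial_{ij}$ of $\mathbb R$ such that $\partial_{ij}H$ is the $(i,j)$ matrix unit. Extend them coefficientwise to $\mathbb K$.

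For $\dot H\in\mathbb R^{M\times N}$ and $\Theta'\in\mathbb R^{N\times n}$, define the bilinear map
$$\mathcal B_z(\dot H,\Theta')=\sum_{i,j}\dot H_{ij}\,(\partial_{ij}A)(z)(H\Theta').$$
Its entries are power series, and Step 1 shows that its tensor rank over $\mathbb K$ is at most $6T$. Truncate such a decomposition at a sufficiently high order and let $z\to0$. This shows that $\mathcal B_0$ has border rank at most $6T$.

Now apply $\partial_{ij}$ to the identity $A(0)(H\Theta')=0$ for rational $\Theta'$. By linearity,
$$\mathcal B_0(\dot H,\Theta')=-A(0)(\dot H\Theta')$$
for all real $\dot H,\Theta'$. Substitute $\dot H=U^T\Lambda$ with $\Lambda\in\mathbb R^{d\times N}$. It follows that $(\Lambda,\Theta')\mapsto A'(\Lambda\Theta')$ has border rank at most $6T$.

*Step 3: extracting a rectangle.* Consider the subspaces $\mathcal W\subseteq\mathbb C^{d\times n}$ of dimension $\operatorname{rank}A'$ for which the trilinear form
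$$\operatorname{tr}(w^T\Lambda\Theta'),\qquad w\in\mathcal W,$$
has border rank at most $6T$. This family contains the complexified row space of $A'$. It is Zariski closed in the Grassmannian, because a bound on border rank is a closed condition in each chart. It is also invariant under $w\mapsto g_1wg_2^T$ for invertible $g_1,g_2$.

Borel's fixed point theorem states that a connected solvable linear algebraic group acting on a nonempty complex projective variety has a fixed point. So some $\mathcal W$ in the family is fixed by all upper triangular $g_1,g_2$.

Invariance under diagonal matrices makes $\mathcal W$ a span of matrix units. Triangular invariance makes their positions a Young diagram, with row lengths $m_1\ge\dots\ge m_d$. This diagram contains each $k\times m_k$ rectangle, so $km_k\le K$. Therefore
$$\operatorname{rank}A'=\sum_{k\le d}m_k\le K\sum_{k\le d}\frac1k\le(1+\ln d)K.\qquad∎$$

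The next lemma splits Lebesgue measure along affine subspaces without distorting it within each subspace. The vector fields in the proof are those of Gordan and Noether.

**Lemma 3.** *Let $g$ be a nonconstant polynomial on a Euclidean affine space $L$. Let $r$ be the maximum rank of its Hessian, or $r=1$ if $g$ is affine. Then a set $L^\circ$ of full measure is partitioned into affine subspaces $L_y\ni y$ of codimension $r$. The direction of $L_y$ is $\ker\nabla^2g(y)$, or $\ker\nabla g$ in the affine case. Moreover, there is a measurable $w>0$ such that*
$$\int_L\varphi=\int_{L^\circ}w(y)\Big(\int_{L_y}\varphi\Big)dy\qquad\text{for all Borel }\varphi\ge0. \tag{5}$$

*Proof.* Identify $L$ with $\mathbb R^\ell$. The affine case is Fubini's theorem. If $r=\ell$, take points as the subspaces and $w=1$.

Otherwise, the Jacobian criterion shows that the partial derivatives of $g$ have transcendence degree $r$ over $\mathbb R$. Assume that the first $r$ are algebraically independent. For each $j>r$, choose a nonzero relation $\pi_j(\xi_1,\dots,\xi_r,\xi_j)$ with $\pi_j(\nabla g)=0$, of least degree in $\xi_j$. Define the polynomial vector field
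$$v_j=(\nabla\pi_j)\circ\nabla g.$$
Differentiating the relation gives $(\nabla^2g)v_j=0$. By minimality, the $j$th coordinate of $v_j$ is a nonzero polynomial. Its other coordinates beyond the $r$th vanish. Hence the $v_j$ are independent almost everywhere.

Along an integral curve of $\sum_jt_jv_j$, the gradient $\nabla g$ is constant. So every $v_j$ is constant along it, and the curve is a straight line. Consequently, the polynomial maps $\Phi_t(y)=y+\sum_jt_jv_j(y)$ satisfy
$$\nabla g\circ\Phi_t=\nabla g,\qquad \Phi_t\circ\Phi_{t'}=\Phi_{t+t'}.$$
The Jacobian determinant of $\Phi_t$ is a polynomial in $(t,y)$ with a polynomial reciprocal. It is therefore constant, and it equals $1$ at $t=0$. Thus $\Phi_t$ preserves Lebesgue measure.

Let $L^\circ$ be the set where the Hessian has rank $r$ and the $v_j$ are independent. It is invariant under every $\Phi_t$, and its orbits $L_y$ are the required affine subspaces.

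Let $w(y)$ be the standard Gaussian density on $L_y$, centered at the point nearest the origin and evaluated at $y$. Then $\int_{L_y}w=1$. Let $\Delta(y)$ be the volume spanned by the $v_j(y)$, which is constant on orbits. The right side of (5) equals
$$\iint w(y)\Delta(y)\varphi(\Phi_ty)\,dt\,dy=\iint w(\Phi_{-t}y)\Delta(y)\varphi(y)\,dt\,dy=\int_L\varphi.\qquad∎$$

Write $\mathcal N_s$ for the law $\mathcal N(0,sI)$ on $\mathbb R^{d\times n}$. Let $E\subseteq G$ be the set of $Y$ whose path ends in an alarm.

**Lemma 4.** *Suppose that $G$ has full measure and that $\operatorname{rk}(Y,\mathbb R^{d\times n})\le R$ on $G$. Then for $1\le s<2$,*
$$\mathcal N_s(E)^2\le\big(s(2-s)\big)^{-R/2}\,\mathcal N_1(E).$$

*Proof.* Put $s'=s/(2-s)$ and $\zeta=\sqrt{s'}/s=(s(2-s))^{-1/2}\ge1$. For an affine subspace $L$, define
$$\mu_s(L)=s^{-\dim L/2}\int_{L\cap E}e^{-\|y\|^2/(2s)}\,dy.$$
We prove the following by induction on $\dim L$. If $L$ has direction $V$, the set $G$ has full measure in $L$, and $\operatorname{rk}(Y,V)\le R$ on $L\cap G$, then
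$$\mu_s(L)^2\le\zeta^R\mu_1(L)\mu_{s'}(L). \tag{6}$$

Suppose first that every pair $(p_i,f_i)$ is constant on $L\cap G$, as happens when $L$ is a point. Then $E$ is null or has full measure in $L$. The null case is trivial. In the other case,
$$\mu_s(L)=(2\pi)^{\dim L/2}e^{-\operatorname{dist}(0,L)^2/(2s)},$$
and (6) follows from $2/s=1+1/s'$.

Otherwise take the first nonconstant pair. By Lemma 1(b), its $f_i$ agrees on $L\cap G$ with a nonconstant polynomial $g$. Apply Lemma 3 to $g$, and let $V_y$ be the direction of $L_y$. We claim that
$$\operatorname{rk}(Y,V_y)\le R-r\qquad\text{for }Y\in L_y\cap G. \tag{7}$$

Neither summand of $\operatorname{rk}$ increases under restriction. If $g$ is affine, restriction to $V_y$ kills the nonzero form $\nabla g$, so the second summand drops by one.

If $g$ is not affine, put $A_1=\nabla^2g(Y)$. This form on $V$ has rank $r$ and kernel $V_y$. For any symmetric form $A_2$ on $V$, the Schur complement of $A_1+tA_2$ onto $V_y$ is $tA_2|_{V_y\times V_y}+O(t^2)$. So for small $t\ne0$,
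$$\operatorname{rank}(A_1+tA_2)\ge r+\operatorname{rank}(A_2|_{V_y\times V_y}).$$
Letting $A_2$ range over combinations of the Hessians proves (7).

By (5), $G$ has full measure in $L_y$ for almost every $y$, and
$$\mu_s(L)=s^{-r/2}\int w(y)\mu_s(L_y)\,dy.$$
The same identity holds with $1$ or $s'$ in place of $s$, with the same weight $w$. The induction hypothesis, (7) and the Cauchy–Schwarz inequality give
$$\mu_s(L)^2\le s^{-r}\zeta^{R-r}(s')^{r/2}\mu_1(L)\mu_{s'}(L)=\zeta^R\mu_1(L)\mu_{s'}(L).$$
This proves (6). To finish, take $L=\mathbb R^{d\times n}$ and use $\mathcal N_{s'}(E)\le1$. ∎

**Proof of Theorem 2.** Take $e_t=0$, $s=1+2\varepsilon$ and $R=2(1+\ln d)K$. Since $\varepsilon\le1/4$, the factor in Lemma 4 is at most $e^{3\varepsilon^2R}$. We build an attack-free state sequence one window at a time.

Suppose the states before time $\tau$ are fixed, and condition on $\Gamma\ge\tau$. If this event is null, the remaining states are irrelevant. Let the next $n$ states be the columns of $\lambda\Theta$, where $\Theta$ is an independent standard Gaussian matrix.

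Let $P_\lambda$ be the probability of an alarm in this window with no attack. Let $Q_\lambda$ be the same probability under the attack $a_t=U^Tg_t$, where the $g_t$ are i.i.d. $\mathcal N(0,2\varepsilon I_d)$. The Chernoff bound gives
$$\mathbb P(\|g_t\|<\rho)=\mathbb P(\chi^2_d<d/2)\le e^{-d/11}.$$
So the attack is admissible throughout the window with probability at least $3/4$. By Markov's inequality, each admissible attack causes an alarm in the window with probability at least $3/4$. Hence $Q_\lambda\ge1/2$ for every $\lambda$.

Given the past and the coins, we have a tree as above. Its input is $\lambda H\Theta+\Xi$, where $U\Xi$ has law $\mathcal N_1$ without the attack and $\mathcal N_s$ with it. Put $z=\lambda^{-1/q}$. By (4) and Lemma 1(a), the alarm indicator converges almost surely to $\mathbf 1_E(U\Xi)$ as $\lambda\to\infty$.

Now average over the past, the coins and $\Theta$. Bounded convergence, Jensen's inequality, and Lemmas 2 and 4 yield
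$$\tfrac14\le\big(\mathbb E\,\mathcal N_s(E)\big)^2\le e^{3\varepsilon^2R}\,\mathbb E\,\mathcal N_1(E)=e^{3\varepsilon^2R}\lim_{\lambda\to\infty}P_\lambda.$$
Thus some deterministic $\lambda$ and $\Theta$ give a conditional false alarm probability of at least $e^{-3\varepsilon^2R}/5$. Fix these states and proceed to the next window.

For the resulting sequence,
$$\gamma\le\mathbb E_\infty\Gamma\le5ne^{3\varepsilon^2R}.$$
Therefore $K\ge\ln(\gamma/(5n))/(6\varepsilon^2(1+\ln d))>0$, which is the claim. ∎

### A.3 Proofs of Theorem 3 and Corollary 1

For the upper bound, fix an admissible $\beta$. Choose $k=M^{\kappa-\beta+o(1)}$ in $[c_0,d]$ and $m=\lceil c_0/(k\varepsilon^2)\rceil=M^{\beta+o(1)}$. Since $h=M^{o(1)}$, Theorem 1 and (2) give the stated exponent.

For the lower bound, we may assume $n=\lceil4J(\Gamma)\rceil\le M^{\delta+1}$. Theorem 2 then applies for large $M$, and gives $km\ge M^{\kappa-o(1)}$ and
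$$n\ge\max\{m,\ \underline{\mathrm R}(k,N,m)/(6B)\}.$$
Every subsequence has a further subsequence on which $\log_Mk\to\alpha_1\le1$ and $\log_Mm\to\alpha_3$, with $\alpha_1+\alpha_3\ge\kappa$. The value $\beta=(\kappa-\alpha_1)^+$ is admissible, and satisfies $\beta\le\alpha_3$ and $\kappa-\beta\le\alpha_1$. By (2) and monotonicity, $n\ge M^{\delta-o(1)}$.

For an unrestricted stopping time, repeat the window argument with zero states. Cauchy–Schwarz with the Gaussian likelihood ratio gives the bound of Lemma 4 for every test, with $R=dn$. Hence $\gamma\le5ne^{3\varepsilon^2dn}$, and $n\ge M^{(\kappa-1)^+-o(1)}$. The upper bound with large $b$ matches this. ∎

For Corollary 1(a), we have $\kappa=2$ and $1\le\beta\le2$. Symmetry and convexity give $\omega(2-\beta,1,\beta)\ge\omega$, so $\beta=1$ is optimal. The last statement follows from $\omega\le9/4$.

For (b), the value $\delta=\kappa-1$ can be attained only at $\beta=\kappa-1$. By (3), $\omega(1,1,\kappa-1)=2$ when $\kappa\le3/2$.

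For (c), we have $\omega(\kappa-\beta,1,\beta)\ge1+\kappa-\beta$. Averaging the two terms in the maximum gives the inequality. If $\kappa=1$, take $\beta=1-b/2$. For $\sqrt5-1\le b\le2$, we have $\beta(2-\beta)\le1-\beta$, so (3) gives $\omega(1-\beta,1,\beta)-b=\beta$. ∎

### A.4 Proof of Theorem 4

Since $J(\Gamma)\ge1$, we may assume that the stated exponent is positive. Put $n=\lceil4M^{(1+\kappa-b)/2-\eta}\rceil$ and $\Pi=HH^T$. Suppose a Boolean detector has FAP at least $\gamma$ and $J(\Gamma)\le n/4$.

Draw the vectors $H\theta_t$ independently from $\mathcal N(0,2\varepsilon\Pi)$, conditioned on having norm at most $2\rho$. Since $\gamma>8n$ for large $M$, some window of length $n$ has conditional false alarm probability at most $1/8$.

In that window, compare with zero states and independent attacks from $\mathcal N(0,2\varepsilon(I-\Pi))$, conditioned on having norm in $[\rho,2\rho]$. The conditional alarm probability is then at least $3/4$. Removing the norm conditioning within the window changes both probabilities by $o(1)$.

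Let $\mathbb E_\Pi$ denote expectation over $n$ independent samples from $\mathcal N(0,I+2\varepsilon\Pi)$. By averaging, we can fix the past and the coins to obtain a circuit $\phi$ with $O(Bn)$ gates such that
$$\Psi_\phi(\Pi):=\mathbb E_{I-\Pi}\phi-\mathbb E_\Pi\phi\ge\tfrac12.$$

Now fix a circuit $\phi$ and let $\Pi$ be random. The function $\Psi_\phi$ has mean zero, because $\Pi$ and $I-\Pi$ have the same law. For two projections of equal rank, the divergence between the single-sample laws is
$$\mathrm{KL}=\frac{\varepsilon^2}{1+2\varepsilon}\|\Pi-\Pi'\|_F^2.$$
By Pinsker's inequality, $\Psi_\phi$ is $O(\varepsilon\sqrt n)$-Lipschitz, in Frobenius norm, in the rotation that generates $\Pi$.

An $\ell$-Lipschitz function on $SO(M)$ exceeds its mean by $t$ with probability at most $\exp(-cMt^2/\ell^2)$, for an absolute $c>0$ and $M\ge3$ (Meckes 2019, Ch. 5). Hence
$$\mathbb P(\Psi_\phi\ge1/2)\le\exp\!\big(-\Omega(M/(\varepsilon^2n))\big).$$
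There are $\exp(O(Bn\ln M))$ circuits of this size, and $Bn^2\ln M=o(M/\varepsilon^2)$. A union bound completes the proof. ∎
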